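\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\Q{\mathbb Q}
\newcommand\F{\mathbb F}
\newcommand\HH{\mathbb H}
\newcommand\PL{\mathcal{PL}}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[A Dehn invariant for PL functions]{A Dehn invariant for PL functions and the length of sums of simplex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compactly supported piecewise linear function on a mesh of $n$ simplices in $\R^d$ is a signed
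sum of $n$ simplex functions. We show that in every dimension $n-o(n)$ terms can be necessary,
however the terms are allowed to overlap and cancel. The obstruction is the rank of an invariant
with values in the K\"ahler forms of $\R$ over $\Q$. The same invariant shows that a generic
simplicial polytope is not a linear combination of fewer than $\max_j h_j$ simplices. Hyperbolic
volume gives no such bounds for $d\ge 2$, and this disproves a conjecture of Calegari.
\end{abstract}

\maketitle

\section{Introduction}

This note determines, to leading order and in every dimension, how many simplex functions it
takes to write down a piecewise linear function.

The {\em simplex function} $\tau(\Delta):\R^d\to\R$ measures the vertical thickness of a simplex
$\Delta\subset\R^{d+1}$. Calegari \cite{Calegari} shows that a compactly supported PL function $f$
on a mesh of $n$ simplices is a sum $\sum\pm\tau(\Delta_i)$ with at most $2n$ terms, each of which
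becomes one block of a ReLU network. He bounds the number of terms from below by a hyperbolic
volume, {\em provided} that the sum comes from a degree 1 triangulation of the region under the
graph, and he conjectures that every sum does.

We ask how short the sum can be if {\em nothing} is assumed about it. Let $\ell(f)$ be the least
number of terms, and let $r=\lceil d/2\rceil$. For a generic function on a triangulated ball $K$
with full boundary we prove (Lemma~\ref{lemma:cone} and Theorem~\ref{theorem:main}) that
$$h_r(K)\;\le\;\ell(f)\;\le\;\sum_j h_j(K)=n,$$
where $h(K)$ is the $h$-vector. On meshes made from cyclic polytopes the lower bound is an
equality, and we deduce (Theorem~\ref{theorem:sharp}) that the largest value of $\ell$ on meshes
of at most $n$ simplices is
$$n-O_d(n^{1-1/r}).$$
So in the worst case no identity does appreciably better than coning to a point. Counting the
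hyperplanes along which $f$ bends can never give more than $2n/(d+2)$, and hyperbolic volume gives
nothing: a sum of $O(k)$ simplex functions can enclose volume of order $k^d$
(Theorem~\ref{theorem:volume}). In particular the conjecture is false for every $d\ge 2$.

Comparable lower bounds are known for {\em triangulations}, and for simplicial chains with a given
boundary (see e.g.\ \cite{STT,Ellison}). The closest is that a triangulation of a simplicial
polytope $Q$ has at least $h_j(\partial Q)$ simplices; this follows from a formula of McMullen and
Walkup (see \cite[Lemma~3.4]{PPS}). Such arguments use the way the simplices fit together, and in
our problem they need not fit together at all. For generic $Q$, Theorem~\ref{theorem:polytope}
extends the bound $h_j(\partial Q)$ to arbitrary linear combinations of simplices.

Several ingredients are borrowed. Eppstein \cite{Eppstein} used the rank of a Dehn invariant to
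count the pieces obtainable by dissection, and Avvakumov--Karasev \cite{AK} used tensor rank to
count simplices. On a single simplex function our invariant is, up to sign, the form with which
Bloch--Esnault \cite{BE} compute additive Chow groups. We evaluate it with Brion's integration
formula \cite{Brion}, which Karu--Xiao \cite{KX} interpret as a sum over the simplices of a cone.
In even dimensions we also use the characteristic 2 method of Papadakis--Petrotou \cite{PP}.
The new point is that the multiplication in the face ring of a generic mesh can be read off from an
additive invariant of the {\em function}, and therefore constrains every identity that the
function satisfies.

\section{A Dehn invariant}

Fix $d\ge 1$. A {\em mesh} is a finite pure $d$-dimensional simplicial complex linearly embedded
in $\R^d$. A {\em function on} a mesh is a continuous function $\R^d\to\R$ which is affine on each
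simplex and vanishes off the mesh. As in \cite{Calegari}, $\PL(d,n)$ denotes the functions on
meshes with at most $n$ simplices of dimension $d$.

\begin{definition}[Length]
If $\Delta$ is a full dimensional simplex in $\R^{d+1}=\R^d\times\R$ with no vertical facet, then
$\tau(\Delta)(x)$ is the length of $\Delta\cap(\{x\}\times\R)$. The {\em length} $\ell(f)$ of a
function $f$ is the least number of terms in an identity $f=\sum\pm\tau(\Delta_i)$.
\end{definition}

A positive multiple of a simplex function is a simplex function, so allowing real coefficients
would not change $\ell$.

We use the following notation. Let $\sigma$ be an oriented $d$-simplex with vertices
$(p_v,z_v)\in\R^d\times\R$, and let $[\sigma]$ be the determinant of the vectors $(1,p_v)$, taken
in an order compatible with the orientation. If $[\sigma]\ne0$, let $|\sigma|\subset\R^d$ be the
projection of $\sigma$, let $z_\sigma$ be the affine function with $z_\sigma(p_v)=z_v$, and set
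$$F(\sigma)=\sign[\sigma]\cdot z_\sigma\one_{|\sigma|}.$$
Extend $F$ linearly to chains, and identify functions that agree almost everywhere. If $Q$ is a
simplicial polytope in $\R^{d+1}$ with no vertical facet, its upper and lower facets have opposite
signs, so $\pm F(\partial Q)$ is the vertical thickness of $Q$. In particular
$F(\partial\Delta)=\pm\tau(\Delta)$. If instead $\Delta$ is flattened into a nonvertical hyperplane,
then $F(\partial\Delta)=0$.

The upper bound is Calegari's cone construction. Putting the cone point at height zero removes
half of the terms.

\begin{lemma}[Coning]\label{lemma:cone}
If $f\in\PL(d,n)$ then $\ell(f)\le n$. If the vertices of the mesh are in general position and $u$
is a boundary vertex, then $\ell(f)$ is at most the number of $d$-simplices not containing $u$.
\end{lemma}
\begin{proof}
Let $Z$ be the sum of the positively oriented $d$-simplices of the mesh, lifted to the graph of
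$f$. Then $F(Z)=f$, and $\partial Z$ lies at height zero. Let $o$ be a point in general position
in $\R^d\times\{0\}$, or let $o=u$ in the second case. We have
$\partial(o*Z)=Z-o*\partial Z$, where the cone on a simplex with vertex $o$ is zero. Since
$o*\partial Z$ lies at height zero, $f=F(\partial(o*Z))$. Each simplex $\Delta$ of $o*Z$
contributes $\pm\tau(\Delta)$ or $0$.
\end{proof}

For lower bounds, imagine that the real numbers which describe $f$ are functions of some
parameters, and differentiate. K\"ahler differentials make this precise. Let
$\Omega^1=\Omega^1_{\R/\Q}$ be the real vector space generated by symbols $\delta a$ for $a\in\R$,
subject to $\delta(a+b)=\delta a+\delta b$ and $\delta(ab)=a\,\delta b+b\,\delta a$. Rational
numbers have differential zero, and algebraically independent numbers have linearly independent
differentials. The map $\delta$ extends to the usual exterior derivative on
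$\Omega^j=\bigwedge^j_\R\Omega^1$. We write $\delta\log a=\delta a/a$, and we call a form
{\em decomposable} if it is a wedge product of elements of $\Omega^1$.

Say that a statement holds for {\em general} $y$ if it holds for all $y\in\Q^d$ outside some
finite union of hyperplanes.

\begin{definition}[Dehn invariant]
Let $S\subset\R^d$ be a $d$-simplex with positively ordered vertices $p_0,\dots,p_d$, and let
$b_0,\dots,b_d$ be the barycentric coordinates of a general point $y$. Set
$$\Theta_y(S)=\frac{\delta b_1\wedge\cdots\wedge\delta b_d}{b_0b_1\cdots b_d}\in\Omega^d.$$
If $f=\sum_j g_j\one_{S_j}$ is a finite sum with the $g_j$ affine, set
$$\gamma_y(f)=\sum_j g_j(y)\,\Theta_y(S_j)\in\Omega^d.$$
\end{definition}

Since $\sum\delta b_i=0$, the expression defining $\Theta_y$ is alternating in the vertices, so the
choice of positive ordering does not matter.

\begin{lemma}[Additivity]\label{lemma:additive}
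Two expressions for the same function $f$ give the same value of $\gamma_y(f)$ for general $y$.
Consequently a finite identity $f=\sum\pm f_i$ implies $\gamma_y(f)=\sum\pm\gamma_y(f_i)$ for
general $y$.
\end{lemma}
\begin{proof}
First bisect a simplex $S$ at a point $q=(1-t)p_0+tp_1$ of an edge, into
$S'=(p_0,q,p_2,\dots,p_d)$ and $S''=(q,p_1,p_2,\dots,p_d)$. The coordinates $b_2,\dots,b_d$ of $y$
are the same in all three simplices. Hence so are
$$s=b_0+b_1=1-b_2-\cdots-b_d\qquad\text{and}\qquad
\beta=\delta\log b_2\wedge\cdots\wedge\delta\log b_d.$$
Since $\delta s\wedge\beta=0$, we have
$$\Theta_y(S)=s^{-1}\,\delta\log(b_1/b_0)\wedge\beta.$$
Put $w=tb_0-(1-t)b_1$. The first two coordinates of $y$ are $(w/t,\,b_1/t)$ in $S'$ and
$(b_0/(1-t),\,-w/(1-t))$ in $S''$. So the ratio $b_1/b_0$ is replaced by $b_1/w$ and by $-w/b_0$.
The product of these is $-b_1/b_0$, and therefore $\Theta_y(S)=\Theta_y(S')+\Theta_y(S'')$.

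Ludwig--Reitzner \cite{LR} prove that any two dissections of a polyhedron into simplices are
related by a finite sequence of bisections of one simplex and their inverses. Hence $\Theta_y$ is
additive over any given dissection of a simplex, for general $y$.

Now take two expressions for $f$. Cut $\R^d$ along the facet hyperplanes of all the simplices that
occur, and triangulate the bounded chambers. On each resulting simplex $T$ the function $f$ agrees
with a unique affine function $g_T$, and both expressions give $\sum_T g_T(y)\Theta_y(T)$.
\end{proof}

\begin{remark}
Suppose $d=1$, and $f$ is continuous with slope jumping by $\kappa_j$ at $s_j$. Then
$\gamma_y(f)=-\sum\kappa_j\,\delta s_j$. This is a sum over creases of bend times position, in the
way that Dehn's invariant is a sum over edges of length times angle.
\end{remark}

To compute $\gamma_y$ in general we recall the face ring. Let $\Gamma$ be a triangulated $d$-ball
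or $d$-sphere. Its $h$-vector is defined by
$$\sum_j h_j(\Gamma)\,t^j=\sum_{G\in\Gamma}t^{\#G}(1-t)^{d+1-\#G},$$
where $G$ runs over all faces including the empty one, and $\#G$ is the number of vertices. Thus
$\sum_j h_j$ is the number of $d$-simplices.

Let $\Bbbk$ be an infinite field. Assign to each vertex $v$ a vector $a_v\in\Bbbk^{d+1}$, so that
the vectors of each $d$-simplex form a basis. Let $A(\Gamma)$ be the graded quotient of the
polynomial ring $\Bbbk[X_v]$ by the monomials not supported on faces and by the $d+1$ coordinates of
$\sum_v a_vX_v$. We need two standard facts (see \cite[Chapter~II]{Stanley}, \cite{Brion} and
\cite[\S2]{KX}).
\begin{enumerate}
\item[(A1)] $\dim A_j(\Gamma)=h_j(\Gamma)$.
\item[(A2)] Suppose $\Gamma$ is an oriented sphere. For each $d$-simplex $\sigma$ let $[\sigma]$ be
the determinant of its vectors, write an auxiliary vector $a$ as
$\sum_{v\in\sigma}b_{\sigma,v}a_v$, and set $b_{\sigma,v}=0$ for $v\notin\sigma$. For a homogeneous
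polynomial $g$ of degree $d+1$ put
\begin{equation}\label{eq:brion}
W(g)=\sum_\sigma\frac{g(b_\sigma)}{[\sigma]\prod_{v\in\sigma}b_{\sigma,v}}.
\end{equation}
This is the same for all $a$ for which it is defined, it descends to $A_{d+1}$, and
$(u,u')\mapsto W(uu')$ is a perfect pairing of $A_j$ with $A_{d+1-j}$. In particular
$h_j=h_{d+1-j}$.
\end{enumerate}

\begin{lemma}[Normal form for the invariant]\label{lemma:formula}
Let $\Sigma$ be an oriented triangulated $d$-sphere, whose vertices are sent to points
$(p_v,z_v)\in\R^d\times\R$ in such a way that no $[\sigma]$ is zero. Put $a_v=(1,p_v)$ and
$\zeta=\sum_v z_vX_v$. Then for general $y$ the form $\gamma=\gamma_y(F(\Sigma))$ satisfies
\begin{align}
(-1)^d\,\gamma&=\sum_{v_1,\dots,v_d}W(\zeta X_{v_1}\cdots X_{v_d})\;
\delta p_{v_1,1}\wedge\cdots\wedge\delta p_{v_d,d},\label{eq:gamma}\\
(-1)^d\,\delta\gamma&=\sum_{v_0,\dots,v_d}W(X_{v_0}\cdots X_{v_d})\;
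\delta z_{v_0}\wedge\delta p_{v_1,1}\wedge\cdots\wedge\delta p_{v_d,d},\label{eq:dgamma}
\end{align}
where $p_{v,i}$ is the $i$th coordinate of $p_v$. For a simplex function, both $\gamma$ and
$\delta\gamma$ are decomposable.
\end{lemma}
\begin{proof}
Take $a=(1,y)$ in \eqref{eq:brion}, so that the $b_{\sigma,v}$ are the barycentric coordinates of
$y$. Fix $\sigma$ and number its vertices $0,\dots,d$ compatibly with its orientation.
Differentiating $\sum b_v=1$ and $\sum b_vp_v=y\in\Q^d$ gives
$$\sum_{v=1}^d(p_v-p_0)\,\delta b_v=-\sum_{v=0}^d b_v\,\delta p_v.$$
Wedge together the $d$ coordinates of this equation. On the left we get
$[\sigma]\,\delta b_1\wedge\cdots\wedge\delta b_d$, and so
\begin{equation}\label{eq:theta}
\sign[\sigma]\cdot\Theta_y(|\sigma|)=\frac{(-1)^d}{[\sigma]\prod_v b_v}\;
\bigwedge_{i=1}^d\Big(\sum_v b_v\,\delta p_{v,i}\Big).
\end{equation}
Multiply by $z_\sigma(y)=\sum_v z_vb_v$ and sum over $\sigma$. By \eqref{eq:brion} the result is
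\eqref{eq:gamma}.

Each $b_v\Theta_y(|\sigma|)$ is closed, since it is $\delta b_1\wedge\cdots\wedge\delta b_d$ times
a rational function of $b_1,\dots,b_d$ with rational coefficients. Hence
$$\delta\big(z_\sigma(y)\,\Theta_y(|\sigma|)\big)=\Big(\sum_v b_v\,\delta z_v\Big)\wedge\Theta_y(|\sigma|),$$
and \eqref{eq:dgamma} follows from \eqref{eq:theta} in the same way.

Finally let $\Sigma=\partial\Delta$. There are $d+2$ variables and $d+1$ independent linear
relations, so $A_1$ is spanned by one element $\xi$. Write $X_v=\lambda_v\xi$. Then
$W(X_{v_0}\cdots X_{v_d})=\lambda_{v_0}\cdots\lambda_{v_d}W(\xi^{d+1})$. So $\gamma$ is a multiple
of $\alpha=\bigwedge_i(\sum_v\lambda_v\,\delta p_{v,i})$, and $\delta\gamma$ is a multiple of
$(\sum_v\lambda_v\,\delta z_v)\wedge\alpha$.
\end{proof}

These formulas do not involve $y$, so we drop it from the notation. No genericity was
assumed of $\Delta$, whose vertices may depend on those of $f$ in any way at all. By
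Lemmas~\ref{lemma:additive} and~\ref{lemma:formula},
\begin{equation}\label{eq:key}
\text{$\gamma(f)$ and $\delta\gamma(f)$ are each sums of $\ell(f)$ decomposable forms.}
\end{equation}

\section{A lower bound theorem}

It remains to see that $\gamma(f)$ or $\delta\gamma(f)$ is far from decomposable. We use the
familiar device of flattening a tensor to a matrix. If $T(v_1,\dots,v_m)$ is an array of real
numbers and $J\subset\{1,\dots,m\}$, let $T_J$ be the same array regarded as a matrix, with rows
indexed by $(v_i)_{i\in J}$ and columns by $(v_i)_{i\notin J}$.

\begin{lemma}[Flattening]\label{lemma:rank}
Let $V_1,\dots,V_m$ be finite sets, let the elements $e_{i,v}\in\Omega^1$ for $1\le i\le m$ and
$v\in V_i$ be linearly independent, and let
$$\alpha=\sum T(v_1,\dots,v_m)\;e_{1,v_1}\wedge\cdots\wedge e_{m,v_m}.$$
Suppose that for some $0\le j\le m$, every $T_J$ with $\#J=j$ has rank at least $h$. Then $\alpha$
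is not a sum of fewer than $h$ decomposable forms.
\end{lemma}
\begin{proof}
For $\omega\in\Omega^m$ let $c(\omega)$ be the dimension of the span of all contractions of
$\omega$ with $j$ linear functionals on $\Omega^1$. Then $c$ is subadditive, and
$c(\omega)\le\binom mj$ if $\omega$ is decomposable.

Choose functionals dual to the $e_{i,v}$. Contracting $\alpha$ with those indexed by
$(i,v_i)_{i\in J}$ gives, up to sign, the form whose coefficients on the wedges
$\bigwedge_{i\notin J}e_{i,v_i}$ are the corresponding row of $T_J$. These forms span a space of
dimension at least $h$, and the spaces for different $J$ are independent. So
$c(\alpha)\ge\binom mj h$.
\end{proof}

From now on $r=\lceil d/2\rceil$, and $K$ is a mesh homeomorphic to a ball. We assume that
$\partial K$ is {\em full}, i.e.\ that a simplex of $K$ with all its vertices in $\partial K$
belongs to $\partial K$. This just says that some function on $K$ is positive throughout the
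interior.

\begin{definition}[Generic]
A function on $K$ is {\em generic} if the coordinates of all the vertices, together with the values
of the function at the interior vertices, are algebraically independent over $\Q$.
\end{definition}

Let $f$ be generic. Form a sphere $\Sigma$ from $K$ by coning $\partial K$ to a new vertex
$\infty$, and orient it so that $K$ is positively oriented. For $v\in K$ let $p_v$ be its position
and let $z_v=f(p_v)$. Let $z_\infty=0$, and give $p_\infty$ new algebraically independent
coordinates. The new simplices lie at height zero, so $F(\Sigma)=f$. Let $A=A(\Sigma)$ and $\zeta$
be as in Lemma~\ref{lemma:formula}, and let $I\subset A$ be the ideal generated by the $X_w$ for
$w$ an interior vertex of $K$.

The second part of the next lemma is a Lefschetz property (compare \cite[Theorem~50]{AY}). We need it
for this particular $\zeta$, and our proof adapts that of \cite[Corollary~4.3]{KX}.

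\begin{lemma}[Two ranks]\label{lemma:lefschetz}
We have $\dim I_{d+1-r}=h_r(K)$. If $d=2r$, the bilinear form $W(\zeta uu')$ on $A_r$ has rank at
least $h_r(K)$.
\end{lemma}
\begin{proof}
Since $\partial K$ is full, $A/I$ is the ring of the ball $\infty*\partial K$. From the definition
of the $h$-vector, $h_j(\infty*\partial K)=h_j(\partial K)$ and
$h_j(\Sigma)=h_j(K)+h_{j-1}(\partial K)$. By (A1) and the symmetry of the $h$-vectors of the
spheres $\Sigma$ and $\partial K$,
$$\dim I_{d+1-r}=h_{d+1-r}(\Sigma)-h_{d+1-r}(\partial K)=h_r(\Sigma)-h_{r-1}(\partial K)=h_r(K).$$
This computation is valid for any field $\Bbbk$ and any admissible vectors $a_v$.

Let $d=2r$. Suppose first that the coordinates of the $a_v$ are indeterminates, and that $\Bbbk$
is the field they generate over $\F_2$. We use the following case of the identity of Karu--Xiao
\cite[Corollary~4.2]{KX}. For each vertex $w$ and each monomial $\mu$ of degree $r$ there is a
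composition $D_{w,\mu}:\Bbbk\to\Bbbk$ of partial derivatives such that, for every $u\in A_r$,
$$D_{w,\mu}\,W(X_{w'}u^2)=\begin{cases}W(X_w\mu u)^2&\text{if }w'=w,\\ 0&\text{otherwise.}\end{cases}$$
Let $\zeta_0$ be the sum of the $X_w$ over the interior vertices, and let $u$ lie in the kernel of
the form $W(\zeta_0uu')$. Then $W(\zeta_0u^2)=0$. Applying $D_{w,\mu}$ gives $W(X_w\mu u)=0$ for
every interior $w$ and every $\mu$; that is, $u$ is orthogonal to $I_{r+1}$. By (A2) the kernel
has codimension at least $\dim I_{r+1}=h_r(K)$.

Now let the $a_v$, the interior $z_w$ and the auxiliary vector all be indeterminate, and consider
the matrix $W(\zeta\mu\mu')$ indexed by monomials of degree $r$. By \eqref{eq:brion} and Cramer's
rule, its entries are integer polynomials divided by products of determinants which are nonzero
mod~2. We have just seen that some minor of size $h_r(K)$ is nonzero after reducing mod 2 and
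setting every $z_w=1$. So this minor is a nonzero rational function over $\Q$ of the $a_v$ and
$z_w$, and it is nonzero at algebraically independent real values.

Our vectors $(1,p_v)$ have first coordinate $1$, but this is harmless. Choose new algebraically
independent numbers $t_v$. The vectors $t_v(1,p_v)$ and the interior values $t_wz_w$ have
algebraically independent coordinates, and $X_v\mapsto X_v/t_v$ carries the ring and the linear
element which they define to $A$ and $\zeta$. This preserves the rank, which by (A2) is the rank
of multiplication by $\zeta$ from $A_r$ to $A_{r+1}$.
\end{proof}

\begin{theorem}\label{theorem:main}
Let $K$ be a triangulated $d$-ball in $\R^d$ with full boundary. Then every generic function $f$
on $K$ satisfies
$$\ell(f)\ge h_{\lceil d/2\rceil}(K).$$
In fact this holds whenever the vertex positions and the interior values lie outside a certain
algebraic hypersurface, which depends only on the combinatorial type of $K$.
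\end{theorem}
\begin{proof}
By genericity, the $\delta p_{v,i}$ together with the $\delta z_w$ for interior $w$ are linearly
independent. The other $\delta z_v$ are zero. We apply Lemma~\ref{lemma:rank} with $m=2r$ and
$j=r$.

If $d=2r$, apply it to \eqref{eq:gamma}. Up to repeated rows and columns, each $T_J$ is the matrix
$W(\zeta\mu\mu')$ indexed by monomials of degree $r$. It has rank at least $h_r(K)$ by
Lemma~\ref{lemma:lefschetz}.

If $d=2r-1$, apply it to \eqref{eq:dgamma}, with $v_0$ ranging over the interior vertices. Up to
repetition and transposition, each $T_J$ is the matrix $W(\mu\mu')$, where $\mu'$ runs over all
monomials of degree $r$, and $\mu$ over those which involve an interior vertex. By (A2) its rank
is $\dim I_r$, which is $h_r(K)$ by Lemma~\ref{lemma:lefschetz}.

In either case \eqref{eq:key} gives $\ell(f)\ge h_r(K)$.

Finally, let $E$ be the set of positions and values for which $K$ is embedded and
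$\ell(f)<h_r(K)$. It is defined by a first order formula in the ordered field $\R$, without
parameters. By Tarski--Seidenberg, membership in $E$ depends only on the signs of finitely many
nonzero polynomials. If $E$ contained a point where none of these vanish, it would contain an
open set, and hence a generic point. So their product vanishes on $E$.
\end{proof}

\begin{remark}
The last assertion shows that the bound holds for a dense set of functions with rational data,
although $\gamma$ vanishes on all of them. Also, $h_r(K)$ is the largest entry of $h(K)$, by the
$g$-theorem and the unimodality result in \cite[\S5]{Athanasiadis}; we do not use this.
\end{remark}

The bounds of Lemma~\ref{lemma:cone} and Theorem~\ref{theorem:main} are close when the $h$-vector
is concentrated in one degree. Cyclic polytopes supply such meshes.

\begin{theorem}\label{theorem:sharp}
Let $d\ge1$ and $r=\lceil d/2\rceil$. For $m\ge 2r+1$ put $N(m)=\frac m{m-r}\binom{m-r}r$. There
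is a function $f\in\PL(d,N(m))$ with
$$\ell(f)=\binom{m-r-1}r=\Big(1-\frac{2r}m\Big)N(m).$$
Hence there is a constant $C_d$ so that for every $n$,
$$n-C_d\,n^{1-1/r}\;\le\;\max_{f\in\PL(d,n)}\ell(f)\;\le\;n.$$
\end{theorem}
\begin{proof}
Let $Q$ be a cyclic polytope of dimension $2r$ with $m$ vertices. It is simplicial, it has $N(m)$
facets, and $h_r(\partial Q)=\binom{m-r-1}r$ (see \cite[Chapter~8]{Ziegler}). Gale's evenness
condition is cyclically symmetric in even dimensions, so each vertex lies in $2rN(m)/m$ facets.

If $d=2r$, let $K$ be the cone on $\partial Q$ from an interior point. If $d=2r-1$, let $K$ be a
Schlegel diagram of $Q$; this is a triangulation of a $d$-simplex, isomorphic to $\partial Q$ with
one facet deleted. In both cases $K$ is a ball with full boundary and at most $N(m)$ simplices of
dimension $d$. Coning does not change the $h$-vector, and deleting a facet changes only $h_{d+1}$,
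so $h_r(K)=h_r(\partial Q)$.

Perturb the vertices and choose a generic function $f$ on $K$. Theorem~\ref{theorem:main} gives
$\ell(f)\ge\binom{m-r-1}r$. If $u$ is a boundary vertex, the $d$-simplices of $K$ which miss $u$
correspond to the facets of $Q$ which miss $u$. There are $(1-2r/m)N(m)=\binom{m-r-1}r$ of these,
so Lemma~\ref{lemma:cone} gives equality.

For large $n$, take the largest $m$ with $N(m)\le n$. Since $N$ is a polynomial of degree $r$,
both $n-N(m)$ and $N(m)-\ell(f)$ are $O(m^{r-1})=O(n^{1-1/r})$. Small $n$ are absorbed by $C_d$.
\end{proof}

For $d=1$ the maximum is exactly $n-1$. For $d=2$ the example is a single hat function with $n$
triangles, and its length is $n-2$.

The same argument applies to polytopes.

\begin{theorem}\label{theorem:polytope}
Let $Q$ be a full dimensional simplicial polytope in $\R^{d+1}$ whose vertex coordinates are
algebraically independent. If $\one_Q=\sum_{i=1}^N c_i\one_{\Delta_i}$ almost everywhere, for any
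real numbers $c_i$ and any simplices $\Delta_i$, then $N\ge\max_j h_j(\partial Q)$.
\end{theorem}
\begin{proof}
Discard the simplices of measure zero. After a rational linear change of coordinates, which
preserves algebraic independence, no facet of $Q$ or of any $\Delta_i$ is vertical. Integrating
along vertical lines gives $\pm F(\partial Q)=\sum c_i\tau(\Delta_i)$, so
$\delta\gamma(F(\partial Q))$ is a sum of $N$ decomposable forms. In \eqref{eq:dgamma} all the
$\delta z_v$ and $\delta p_{v,i}$ are now independent, and by (A1) and (A2) every $T_J$ with
$\#J=j$ has rank $h_j(\partial Q)$. Apply Lemma~\ref{lemma:rank}.
\end{proof}

\section{Hyperbolic geometry}

Glue the graph of $f$ to its support, and map the resulting polyhedron to $\HH^{d+1}$ by an
immersion which is totally geodesic on each facet. Let $V(f)$ be the supremum of the algebraic
volumes which can be enclosed in this way. By \cite[Theorem~3.1]{Calegari}, an identity
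$f=\sum\pm\tau(\Delta_i)$ which comes from a degree 1 triangulation has at least $V(f)/v_{d+1}$
terms, where $v_{d+1}$ is the largest volume of a simplex in $\HH^{d+1}$. If Conjecture~3.2 of
that paper held, $V(f)/v_{d+1}$ would be a lower bound for $\ell(f)$.

It is not, because the creases of different terms can cross. Each crossing is a new vertex of the
graph, it costs no additional term, and it can be made to carry a definite amount of volume.

\begin{theorem}\label{theorem:volume}
For every $d$ there are constants $c,c'>0$ and compactly supported PL functions $f_k:\R^d\to\R$ so
that $\ell(f_k)\le c'k$ and $V(f_k)\ge ck^d$ for all large $k$.
\end{theorem}
\begin{proof}
Let $C=[0,1]^d$ and $P=[-2,3]^d$. Let $\eta(x)$ be the distance from $x$ to $C$ in the sup norm,
so that $P=\{\eta\le2\}$. Fix PL functions $\rho_i$, supported in $[-2,2]^d$ and equal to
$\max(x_i,0)$ on $[-1,1]^d$. With $e_i$ the standard basis, set
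$$u_k(x)=\frac1k\sum_{i=1}^d\Big(\rho_i(x)+2\sum_{j=1}^{k-1}\rho_i\big(x-\tfrac jk e_i\big)\Big).$$
This is supported in $P$. On $C$ it equals $\sum_i q(x_i)$, where $q$ interpolates $t^2$ linearly
between the points $j/k$. So, with $|x|$ the Euclidean norm,
\begin{equation}\label{eq:interpolation}
0\le u_k\le d\qquad\text{and}\qquad 0\le u_k-|x|^2\le \frac d{4k^2}\qquad\text{on }C.
\end{equation}
On $P$ the functions $u_k$ and $u_k-|x|^2$ have a Lipschitz constant $\Lambda$ for the sup norm
which is independent of $k$. Fix $M>\max(2\Lambda,d+1)$, and define
$$f_k=M\max(1-\eta/2,\,0)-u_k.$$
This is a linear combination of $dk+1$ translates of $d+1$ fixed PL functions. By
Lemma~\ref{lemma:cone}, $\ell(f_k)\le c'k$.

The function $f_k$ is positive on the interior of $P$, since $f_k\ge M-d$ on $C$ and
$f_k\ge(M/2-\Lambda)(2-\eta)$ on $P\setminus C$. Moreover \eqref{eq:interpolation} gives
$$M-|x|^2-f_k=M\eta/2+u_k-|x|^2\ge(M/2-\Lambda)\,\eta\ge0\qquad\text{on }P.$$
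So the graph and the support bound an embedded ball $B=\{x\in P,\ 0\le z\le f_k(x)\}$, which lies
strictly below the paraboloid $z=\Pi(x)$, where $\Pi(x)=M+k^{-2}-|x|^2$.

The region below the paraboloid is a projective model of $\HH^{d+1}$. Explicitly,
$(x,z)\mapsto(x,t)$ with $t=\sqrt{\Pi(x)-z}$ takes it diffeomorphically to the upper half-space,
and takes affine hyperplanes to totally geodesic ones. Thus $V(f_k)$ is at least the hyperbolic
volume of the image of $B$. Put $\kappa=\sqrt{1+d/4}$. On $C$ we have $\Pi\ge1$ and
$\Pi-f_k\le\kappa^2/k^2$, so for $k>\kappa$ this image contains $C\times[\kappa/k,1]$. Therefore
$$V(f_k)\ge\int_{\kappa/k}^1\frac{dt}{t^{d+1}}=\frac{(k/\kappa)^d-1}d.\qedhere$$
\end{proof}

\begin{corollary}
For every $d\ge2$ there are identities $f=\sum\pm\tau(\Delta_i)$ which do not come from degree 1
triangulations. Indeed, for large $k$ no shortest identity for $f_k$ does.
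\end{corollary}

The functions $f_k$ are far from generic. By contrast, the shortest identities found in
Theorem~\ref{theorem:sharp} are cones, with the flat simplices omitted. On a general mesh our two
bounds differ by a constant factor. For example, on a triangulation of a triangle with $m$ vertices they
are $m-3$ and $2m-5$, and hyperbolic volume can come close to the larger number \cite{STT}.
We do not know whether genericity is enough to rescue the hyperbolic bound.

\begin{question}
Does every generic function $f$ satisfy $\ell(f)\ge V(f)/v_{d+1}$?
\end{question}

\end{document}
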